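# Isotonic Regression and Ranking under Adaptive Noisy Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many adaptively chosen noisy queries are needed to learn a monotone function of $d$ variables to $L_p$ error $\epsilon$, for every $d$, every $1<p<\infty$ and every grid size. On the cube with $p=2$, the answer is $\Theta(\epsilon^{-(d+2)})$ for $d\le4$ and $\Theta(\epsilon^{-(2d-2)})$ for $d\ge4$, whereas every fixed design needs $\Omega(\epsilon^{-2d})$. We then let each variable take $n$ values whose order is unknown. For $p=2$ and every $d\ge3$, we show that the optimal number of queries changes only by an additive term of order $n/\epsilon^2$. All the algorithms run in polynomial time.

## 1 Introduction

### 1.1 Background

A success probability is often known to increase with each of several inputs, such as the doses of several drugs. Estimating it under this assumption alone is *isotonic regression*. With $N$ observations spread evenly over a cube of dimension $d\ge2$, the best possible squared error is $N^{-1/d}$ up to logarithms [CGS18, HWCS19].

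An experimenter can usually choose each trial after seeing the earlier outcomes. This freedom does not improve the minimax rate for Hölder functions, but it does for piecewise constant ones [CWN05]. A monotone function can have smooth slopes and jumps of all sizes at once. To our knowledge, its minimax rate under adaptive sampling has remained open for every $d\ge3$.

The inputs may also be categories, such as workers, tools and tasks, whose order is unknown. This is isotonic regression with unknown permutations [PS22], and it contains a ranking problem for each variable.

We find the optimal adaptive rate for both problems. The starting point is the work of Falahatgar, Orlitsky, Pichapati and Suresh [FOPS17] on noisy comparisons. They remove logarithmic overheads by varying the tolerance geometrically over the rounds of a knockout tournament, and by locating most items relative to a small random set of anchors.

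### 1.2 Notation

Fix $d\ge1$ and $1<p<\infty$. Constants hidden in $\lesssim$, $\gtrsim$, $\asymp$, $O$, $\Omega$ and $\Theta$ depend only on $d$ and $p$. Throughout, $0<\epsilon\le1/2$.

We consider measurable functions $f:[0,1)^d\to[0,1]$ with the usual norm $\|\cdot\|_p$. A *grid function* is constant on each of the $n^d$ cubes of side $1/n$, and is identified with an array on $[n]^d$. We allow $2\le n\le\infty$, where $n=\infty$ imposes no constraint.

A function is *monotone* if it is nondecreasing in every coordinate. For finite $n$, it is *permuted monotone* if it becomes monotone after a permutation of $[n]$ is applied to each axis.

A query at $x$ returns an independent Bernoulli variable with mean $f(x)$. Let $N(n,\epsilon)$ be the smallest budget with which some adaptive algorithm, for every monotone grid function $f$, outputs $\hat f$ satisfying
$$\Pr\big(\|\hat f-f\|_p\le\epsilon\big)\ge 2/3 .$$
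Define $N^{\rm perm}$ in the same way for permuted monotone functions. Define $N^{\rm fix}$ for monotone functions when all query points are chosen in advance, possibly at random.

### 1.3 Paper outline

Section 2 reviews earlier work and Section 3 lists the results. Section 4 treats known orders, and Section 5 treats ranking and unknown orders. Section 6 gives the lower bounds and Section 7 concludes. The proofs are in the appendices.

## 2 Related work

For non-adaptive designs, [CGS18] analyzed $d=2$ and [HWCS19] general $d$. Our lower bounds use the antichain perturbations that are standard in this literature. Gao and Wellner [GW07] bounded the metric entropy of monotone functions by splitting cubes whose oscillation exceeds a geometrically growing threshold. Our regression algorithm builds a partition of this kind from noisy queries. Lemma 1 is an elementary relative of the weak-type inequalities for functions of bounded variation in [CDDD03].

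For adaptive designs, Castro, Willett and Nowak [CWN05] proved a lower bound of $N^{-1/(d-1)}$ on the squared error for piecewise constant functions. They approached it by refining near the boundaries. Adaptive approximation of monotone functions was studied in [GGM23] for one variable without noise.

With unknown permutations, the case $d=2$ includes stochastically transitive comparison matrices [SBGW17, MPW20]. For $d\ge3$ and one observation per entry, Pananjady and Samworth [PS22] showed that the minimax squared error is $1/n$ up to logarithms, and attained it in polynomial time.

Pilliat, Carpentier and Verzelen [PCV23] determined the rate for ranking the rows of a permuted isotonic matrix from uniform samples. When the columns are numerous, their rate corresponds to $n/\epsilon^4$ samples. Saad, Verzelen and Carpentier [SVC23] studied exact ranking with adaptive queries. They order two rows at normalized $L_2$ distance $\epsilon$ with $\epsilon^{-2}$ queries, up to factors polylogarithmic in $1/\epsilon$ and the number of columns. We share their idea of sampling columns at several scales, but our cost per row has no logarithmic factor. Our search rule, which queries where the remaining candidates disagree, follows [CAL94].

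## 3 New results

Set
$$\kappa=\max\Big\{0,\ d-1-\frac3{p-1}\Big\},\qquad
R(n,\epsilon)=\begin{cases}n^d\epsilon^{-2},&n\epsilon<1,\\[2pt]
\epsilon^{-(d+2)}\min\{n\epsilon,\epsilon^{1-p}\}^{\kappa},&n\epsilon\ge1.\end{cases}$$
This function is continuous and piecewise monomial. Changing $n$ or $\epsilon$ by a constant factor therefore changes it by at most a constant factor.

For all $n$ and all $\epsilon$ below a constant, we prove the following.

- **Known orders.** $N(n,\epsilon)\asymp R(n,\epsilon)$. On the cube this is $\epsilon^{-\max\{d+2,\ p(d-1)\}}$. No logarithm appears, even where the two exponents meet.
- **Fixed designs.** On the cube, $N^{\rm fix}\gtrsim\epsilon^{-\max\{d+2,\ pd\}}$. So adaptivity gains a power of $\epsilon$ whenever $p>1+2/d$.
- **Ranking.** The $n$ rows of a permuted isotonic matrix can be ranked to $L_p$ error $\epsilon$ with $O(n/\epsilon^2)$ queries, plus a setup cost that depends on neither dimension of the matrix.
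- **Unknown orders.** If $d\ge2$ and $p<1+d/2$, then $N^{\rm perm}(n,\epsilon)\asymp R(n,\epsilon)+n/\epsilon^2$. This covers $p=2$ for every $d\ge3$.

For $p=2$, the optimal squared errors are as follows. The first column is from [HWCS19, PS22] and holds up to logarithms.

| Setting | Uniform design | Adaptive, $d=3$ | Adaptive, $d\ge4$ |
|---|---|---|---|
| Cube, $N$ queries | $N^{-1/d}$ | $N^{-2/5}$ | $N^{-1/(d-1)}$ |
| Unknown orders, $n^d$ queries | $n^{-1}$ | $n^{-6/5}$ | $n^{-4/3}$ |

## 4 Regression with known orders

### 4.1 Algorithm outline

The algorithm REFINE runs an elimination tournament among dyadic cells, starting with cells of side about $\epsilon$. A cell is eliminated, and receives a constant estimate, if the function appears to rise only a little across it. Otherwise its $2^d$ children enter the next round.

As in the knockout algorithm of [FOPS17], the tolerance varies geometrically with the round. Here it grows, because later rounds concern a smaller volume and can afford larger errors.

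Bounding the rounds separately would lose a logarithm, since each might contribute $\epsilon^p$ to the $p$-th power of the error. We show that a monotone function cannot be hard in many rounds at once.

In Section 5 the axes will be only approximately sorted. We therefore analyze REFINE on an arbitrary grid function $F$ and compare it with a monotone grid function $G$ that the algorithm does not know.

### 4.2 Algorithm

For now, assume that $n\epsilon\ge1$ and that $n$ is a power of two or infinite. A *cell of level $j$* is a half-open dyadic cube of side $2^{-j}$. Put
$$\rho=2^{1/(p-1)},\qquad \gamma=\ln(2\rho^p),\qquad h_j=\epsilon\,(2^j\epsilon)^{1/(p-1)}.$$
Let $j_0$ be the least $j$ with $2^j\epsilon\ge1$. Let $J$ be the least $j\ge j_0$ with $h_j\ge1$ or $2^j=n$. For $j_0\le j\le J$, these definitions give
$$h_{j+1}=\rho h_j,\quad h_j^p=\epsilon^p2^jh_j,\quad h_{j_0}\le\rho\epsilon,\quad h_j\le\rho,\quad 1\le2^j\epsilon\le2\min\{n\epsilon,\epsilon^{1-p}\}.\tag{1}$$

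#### 4.2.1 TEST-CELL

A cell $Q$ of level $j$ has diagonal neighbors $Q^\pm=Q\pm2^{-j}\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Write $\bar F(Q)$ for the average of $F$ on $Q$. If $Q^+$ lies outside the cube, set $\bar F(Q^+)=1$. If $Q^-$ does, set $\bar F(Q^-)=0$. Use the same conventions for $G$, and define
$$\Delta_F(Q)=\bar F(Q^+)-\bar F(Q^-).$$
Every value of $G$ on $Q$ lies between $\bar G(Q^-)$ and $\bar G(Q^+)$. Hence
$$|G(x)-\bar G(Q)|\le\Delta_G(Q)\qquad(x\in Q).\tag{2}$$

> **Algorithm 1: TEST-CELL**
>
> **Input:** cell $Q$, tolerance $h$.
>
> 1. For each $P\in\{Q^-,Q,Q^+\}$ inside the cube, query $\lceil\gamma/h^2\rceil$ fresh uniform points of $P$. Let $y(P)$ be the mean answer.
> 2. For each such $P$ outside the cube, set $y(P)=\bar F(P)$.
>
> **Output:** the value $y(Q)$, and the verdict *survives* if $y(Q^+)-y(Q^-)>3h$.

The next lemma bounds the total weight, over all rounds, of the cells across which $G$ rises by more than the tolerance.

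**Lemma 1.** *Let $G$ be monotone, and let $U_j$ be the union of the level-$j$ cells with $\Delta_G(Q)>h_j$. Then*
$$\sum_{j=j_0}^J h_j^p\operatorname{vol}(U_j)\lesssim\epsilon^p.$$

#### 4.2.2 REFINE

> **Algorithm 2: REFINE**
>
> **Input:** query access to $F$, accuracy $\epsilon$.
>
> **Initialize:** all cells of level $j_0$ are *visited*.
>
> **for** $j=j_0,\dots,J$ and every visited cell $Q$ of level $j$:
>
> 1. Run TEST-CELL$(Q,h_j)$.
> 2. **if** $Q$ survives and $j<J$, mark its children as visited.
> 3. **else** call $Q$ *terminal* and set $\hat F=y(Q)$ on $Q$.
>
> **Output:** $\hat F$.

**Lemma 2.** *Let $v_j$ be the expected total volume of the visited cells of level $j$. For every monotone $G$,*
$$\sum_{j=j_0}^Jh_j^pv_j\lesssim\epsilon^p+\|F-G\|_p^p.$$

This sum controls both the error and the number of queries.

**Theorem 3.** *Let $F$ be a grid function, let $G$ be a monotone grid function, and put $\Lambda=1+\|F-G\|_p^p/\epsilon^p$. REFINE makes $O(\Lambda R(n,\epsilon))$ queries in expectation, and*
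$$\mathbb E\|\hat F-F\|_p^p\lesssim\Lambda\epsilon^p.$$

**Corollary 4.** *For all $n$ and $\epsilon$, $N(n,\epsilon)\lesssim R(n,\epsilon)$.*

## 5 Ranking and unknown orders

Let $M$ be a matrix with entries in $[0,1]$ whose rows $M_1,\dots,M_n$ are totally ordered entrywise. The number of columns is arbitrary, and all norms are normalized by the number of entries. A query to an entry returns a Bernoulli variable with that mean.

For a ranking $\pi$, let $M_\pi$ have $r$-th row $M_{\pi(r)}$. Let $M^\uparrow$ be $M$ with its rows in increasing order. As in [PCV23], which treats $p=2$, we measure a ranking by
$$\operatorname{err}(\pi)=\|M_\pi-M^\uparrow\|_p.$$

### 5.1 Algorithm outline

ANCHOR-RANK has three parts.

**Creating anchors.** We draw about $\epsilon^{-p}$ random rows. We measure them coarsely on many random columns and finely on a few. The anchors themselves need not be ranked. One order sorts all columns, so sorting each measured column separately estimates the values of the $t$-th smallest anchor.

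**Locating rows.** Each row keeps an interval of candidate anchor ranks. It repeatedly measures a random column on which the candidates differ, starting with coarse measurements. An error in an early round does the most harm, but high confidence is also cheapest in those rounds.

**Sorting.** The rows are sorted by their locations.

Let $L$ be the least integer with $2^L\epsilon\ge1$, and put
$$m=\lceil\epsilon^{-p}\rceil,\qquad g_\ell=2^\ell\epsilon,\qquad c_\ell=\lceil(\ell+1)^22^{p\ell}\rceil .$$
MEASURE$(i,k,g,\delta)$ averages $\lceil g^{-2}\ln(2/\delta)\rceil$ queries to $M_i(k)$. Its error exceeds $g$ with probability at most $\delta$.

> **Algorithm 3: ANCHOR-RANK**
>
> **Input:** query access to $M$, accuracy $\epsilon$.
>
> 1. Draw $m$ independent uniform rows, the *anchors*.
> 2. **for** $\ell=0,\dots,L-1$:
>    - Draw a list $K_\ell$ of $c_\ell$ independent uniform columns.
>    - For each $k\in K_\ell$, run MEASURE$(a,k,g_\ell,1/(mc_\ell^2))$ on every anchor $a$. Sort the results as $Y_k(1)\le\dots\le Y_k(m)$.
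> 3. For each row $i$, set $z(i)=$ LOCATE$(i)$.
>
> **Output:** a ranking $\pi$ in nondecreasing order of $z$.

A column that is drawn more than once counts as a separate list entry each time.

> **Algorithm 4: LOCATE**
>
> **Input:** row $i$.
>
> **Initialize:** $u=1$, $v=m$.
>
> **for** $\ell=L-1,\dots,0$, **while** some $k\in K_\ell$ is *wide*, meaning $Y_k(v)-Y_k(u)>4g_\ell$:
>
> 1. Choose a wide $k\in K_\ell$ uniformly, and set $y_k=$ MEASURE$(i,k,g_\ell,1/c_\ell^2)$.
> 2. Set $\alpha_k=1+|\{t:Y_k(t)<y_k-2g_\ell\}|$ and $\omega_k=|\{t:Y_k(t)\le y_k+2g_\ell\}|$.
> 3. Set $u\leftarrow\min\{\max\{u,\alpha_k\},v\}$, and then $v\leftarrow\max\{\min\{v,\omega_k\},u\}$.
>
> **Output:** $u$.

### 5.2 Analysis of ANCHOR-RANK

**Cost of a search.** Round $\ell$ has exponentially many columns, but a row measures only $O(\ell+1)$ of them on average.

**Lemma 5.** *For every row and every sorted table $Y$, LOCATE makes $O(\epsilon^{-2})$ queries in expectation.*

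**Accuracy of a search.** Let $A_1\le\dots\le A_m$ be the true anchor rows in increasing order.

**Lemma 6.** *For a uniformly random row $i$, $\mathbb E\|M_i-A_{z(i)}\|_p^p\lesssim\epsilon^p$.*

A rearrangement inequality turns these locations into a ranking.

**Theorem 7.** *ANCHOR-RANK outputs $\pi$ with $\mathbb E\operatorname{err}(\pi)^p\lesssim\epsilon^p$. Its expected number of queries is*
$$O\Big(\frac n{\epsilon^2}+\epsilon^{-p-\max\{p,2\}}\log^4\frac1\epsilon\Big).$$

### 5.3 Regression with unknown orders

Along any axis, the $n$ slices of a permuted monotone array are totally ordered entrywise. We rank each axis with ANCHOR-RANK and run REFINE on the reordered array. Both steps take time polynomial in $n$ and $1/\epsilon$.

**Theorem 8.** *For all finite $n$ and all $\epsilon$,*
$$N^{\rm perm}(n,\epsilon)\lesssim R(n,\epsilon)+\frac n{\epsilon^2}+\epsilon^{-p-\max\{p,2\}}\log^4\frac1\epsilon .$$
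*The last term can be dropped if $d\ge2$ and $p<1+d/2$.*

## 6 Lower bounds

**Theorem 9.** *There is $\epsilon_0=\epsilon_0(d,p)>0$ such that the following hold for $\epsilon\le\epsilon_0$.*

*(a) $N(n,\epsilon)\gtrsim R(n,\epsilon)$.*

*(b) For finite $n$, $N^{\rm perm}(n,\epsilon)\gtrsim R(n,\epsilon)+n/\epsilon^2$.*

*(c) If $n\epsilon\ge1$, then $N^{\rm fix}(n,\epsilon)\gtrsim\epsilon^{-(d+2)}\min\{n\epsilon,\epsilon^{1-p}\}^{\max\{0,\ d-2/(p-1)\}}$.*

Together with Corollary 4 and Theorem 8, this gives the main result.

**Corollary 10.** *For $\epsilon\le\epsilon_0$, $N(n,\epsilon)\asymp R(n,\epsilon)$. If also $n<\infty$, $d\ge2$ and $p<1+d/2$, then*
$$N^{\rm perm}(n,\epsilon)\asymp R(n,\epsilon)+n/\epsilon^2.$$

## 7 Conclusion

We found the adaptive query complexity of isotonic regression in every fixed dimension. In squared error, adaptivity improves the exponent for all $d\ge3$, and the rate changes form at $d=4$. In these dimensions, not knowing the orders adds only $O(\epsilon^{-2})$ queries per category.

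For unknown orders and $p\ge1+d/2$, our bounds need not match. At $d=p=2$ they differ by at most a factor of order $\log^4(1/\epsilon)$. We have also not determined the best dependence on $d$, or on a small failure probability.

## A Tools used in the proofs

**Hoeffding's inequality.** The mean of $r$ independent variables in $[0,1]$ exceeds its expectation by $t$ with probability at most $e^{-2rt^2}$, and likewise in the other direction. Its $p$-th absolute central moment is therefore $O(r^{-p/2})$. For the difference of two independent such means, the tail bound is $e^{-rt^2}$.

**The Hardy–Littlewood maximal inequality** [Ste70, Chapter I]. For $D\in L_p(\mathbb R^d)$, let $\mathcal MD(x)$ be the supremum of the averages of $|D|$ over axis-parallel cubes centered at $x$. Then $\|\mathcal MD\|_p\lesssim\|D\|_p$, since $p>1$.

The next two lemmas are standard. The second is a form of Assouad's lemma.

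**Lemma 11.** *If $b$ is a nondecreasing vector and $a^\uparrow$ is the sorted version of $a$, then $\|a^\uparrow-b\|_q\le\|a-b\|_q$ for $1\le q\le\infty$.*

*Proof.* For finite $q$, convexity of $|\cdot|^q$ shows that exchanging an adjacent inverted pair of $a$ does not increase the distance. Finitely many exchanges sort $a$. The case $q=\infty$ follows by taking a limit. ∎

**Lemma 12.** *Let $Z_1,\dots,Z_B$ be disjoint sets, each of volume at least $\nu$. Suppose the functions $f_\xi=f_0+h\sum_b\xi_b1_{Z_b}$, $\xi\in\{0,1\}^B$, take values in $[1/4,3/4]$, and that*
$$\epsilon<(h/2)(B\nu/10)^{1/p}.$$
*Consider an algorithm with a finite budget that has error at most $\epsilon$ with probability at least $2/3$ on every $f_\xi$. For uniform $\xi$, its expected number $T$ of queries in $\bigcup_bZ_b$ exceeds $B/(300h^2)$.*

*Proof.* Decode $\xi_b$ by choosing the candidate restriction to $Z_b$ that is closer to $\hat f$ in $L_p$. By the triangle inequality, each wrong bit contributes at least $\nu(h/2)^p$ to $\|\hat f-f_\xi\|_p^p$. So the algorithm fails if at least a tenth of the bits are wrong.

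Let $T_b$ count the queries in $Z_b$. We have
$$\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a'))\le\frac{(a-a')^2}{a'(1-a')}.$$
By the chain rule, the divergence between the transcript laws under $\xi$ and under $\xi$ with bit $b$ flipped is at most $\frac{16}3h^2\,\mathbb E_\xi T_b$. By Pinsker's and Jensen's inequalities, the expected fraction of wrong bits is at least
$$\frac12-\frac12\sqrt{\frac{8h^2T}{3B}}.$$
If $T\le B/(300h^2)$, this is at least $0.45$. At least a tenth of the bits are then wrong with probability at least $0.35/0.9>1/3$, a contradiction. ∎

## B Proofs of Section 4

### Proof of Lemma 1

Consider a line $t\mapsto(y,0)+t\mathbf 1$, with $y\in(-1,1)^{d-1}$, that meets the cube. Let $\phi(t)$ be the value of $G$ along it, extended by $0$ before the line enters the cube and by $1$ after it leaves. Then $\phi$ is nondecreasing. For a dyadic interval $I=[a,b)\subset\mathbb R$, put $\mu(I)=\phi(b)-\phi(a)$.

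For $j_0\le j\le J$, call a dyadic interval of length $2^{-j}$ *heavy* if $\mu(I)>h_j/5$. Let $H_j$ be the number of these intervals.

Charge each heavy interval to an inclusion-minimal heavy interval inside it. A minimal interval $I$ of level $j$ is charged by at most one interval of each level $i\le j$, and
$$\sum_{i=j_0}^{j}h_i\le\frac{\rho}{\rho-1}h_j\le\frac{5\rho}{\rho-1}\mu(I).$$
The minimal intervals are disjoint, so their $\mu$-values sum to at most $1$. Hence
$$\sum_jh_jH_j\le\frac{5\rho}{\rho-1}.\tag{3}$$

Suppose that the point $x$ with parameter $t$ lies in a level-$j$ cell $Q\subseteq U_j$. Coordinatewise, every point of $Q^+$ is below $x+2^{1-j}\mathbf 1$, and every point of $Q^-$ is above $x-2^{1-j}\mathbf 1$. With our boundary conventions, this gives
$$\phi(t+2^{1-j})-\phi(t-2^{1-j})\ge\Delta_G(Q)>h_j.$$
Consider the level-$j$ interval containing $t$ and the two intervals on each side of it. Their $\mu$-values sum to more than $h_j$, so one of the five is heavy. The set of parameters at which the line lies in $U_j$ therefore has length at most $5\cdot2^{-j}H_j$.

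The map $(y,t)\mapsto(y,0)+t\mathbf 1$ has Jacobian one. Integrating over $y$ and using (3),
$$\sum_j2^jh_j\operatorname{vol}(U_j)\le2^{d-1}\cdot\frac{25\rho}{\rho-1}.$$
The lemma follows because $h_j^p=\epsilon^p2^jh_j$. ∎

### Proof of Lemma 2

Let $D=F-G$, extended by zero outside the cube, and let $\bar D=\bar F-\bar G$ denote its averages. Put
$$e(Q)=|\bar D(Q^-)|+|\bar D(Q)|+|\bar D(Q^+)|,\qquad D^*=4^d\mathcal MD.$$
If $Q$ has level $j$ and $x\in Q$, the disjoint cells $Q^-,Q,Q^+$ lie in the cube of side $4\cdot2^{-j}$ centered at $x$. Thus
$$e(Q)\le D^*(x)\quad(x\in Q),\qquad\|D^*\|_p\lesssim\|D\|_p.\tag{4}$$

Call a level-$j$ cell *steep* if $\Delta_G(Q)>h_j$ or $e(Q)>h_j$. Let $\sigma_j$ be the total volume of these cells. Since $h_j$ is geometric,
$$\sum_jh_j^p\,1\{h_j<D^*(x)\}\lesssim D^*(x)^p.$$
Lemma 1 and (4) therefore give
$$\sum_jh_j^p\sigma_j\lesssim\epsilon^p+\|D\|_p^p.\tag{5}$$

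A cell that is not steep has $\Delta_F(Q)\le2h_j$. Its test uses fresh queries. So, given that it is visited, it survives with probability at most $e^{-\gamma}=1/(2\rho^p)$. Consequently
$$v_{j_0}=1,\qquad v_{j+1}\le\sigma_j+\frac{v_j}{2\rho^p}.$$
Writing $S=\sum_jh_j^pv_j$, we obtain
$$S\le h_{j_0}^p+\rho^p\sum_jh_j^p\sigma_j+\frac S2.$$
Now apply (1) and (5). ∎

### Proof of Theorem 3

*Queries.* Since $h_j\le\rho$, a test at level $j$ uses $O(h_j^{-2})$ queries. The expected total is at most a constant times
$$\sum_jv_j2^{jd}h_j^{-2}
=\sum_j\frac{h_j^pv_j}{\epsilon^p}\,2^{j(d-1)}h_j^{-3}
=\epsilon^{-(d+2)}\sum_j\frac{h_j^pv_j}{\epsilon^p}\,(2^j\epsilon)^{d-1-3/(p-1)}.$$
By (1) and Lemma 2, this is $O(\Lambda R(n,\epsilon))$.

*Error.* For a visited cell $Q$ of level $j$, let $\zeta(Q)$ be the sum of the three errors $|y(P)-\bar F(P)|$ in its test. Given that $Q$ is visited, $\mathbb E\,\zeta(Q)^p\lesssim h_j^p$.

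We claim that if $Q$ is terminal and $x\in Q$, then
$$|\hat F(x)-G(x)|\le3h_j+\zeta(Q)+e(Q).\tag{6}$$
The left side is at most
$$|y(Q)-\bar F(Q)|+|\bar D(Q)|+|\bar G(Q)-G(x)|.$$
There are three cases for the last term.

- If $Q$ did not survive, (2) bounds it by
$$\Delta_G(Q)\le3h_j+\sum_{P\in\{Q^-,Q^+\}}\big(|y(P)-\bar F(P)|+|\bar D(P)|\big).$$
- If $j=J$ and $h_J\ge1$, it is at most $h_J$.
- If $j=J$ and $2^J=n$, it is zero.

This proves (6). The terminal cells partition the cube, and each of them is visited. By (4) and Lemma 2,
$$\mathbb E\|\hat F-G\|_p^p\lesssim\sum_jh_j^pv_j+\|D^*\|_p^p\lesssim\Lambda\epsilon^p.$$
The triangle inequality gives the same bound for $\hat F-F$. ∎

### Proof of Corollary 4

If $n$ is finite, choose a power of two $n'\in[n,2n)$ and a nondecreasing surjection $[n']\to[n]$. Apply it on each axis, which duplicates some slices. The new array is monotone, and its queries are queries to $f$. Reading its estimate at one copy of each entry increases the $p$-th power of the error by a factor of at most $2^d$. So we may assume that $n$ is a power of two or infinite.

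Let $\epsilon'=\epsilon/C$ for a large constant $C$. If $n\epsilon'<1$, average $\lceil\epsilon'^{-2}\rceil$ queries at every entry. Otherwise apply Theorem 3 with $F=G=f$ and accuracy $\epsilon'$.

In both cases $\mathbb E\|\hat f-f\|_p^p\le\epsilon^p/6$, and the expected number of queries is at most $C'R(n,\epsilon)$ for a constant $C'$. Stop the algorithm if it would exceed six times this bound. By Markov's inequality, the total failure probability is at most $1/3$. ∎

## C Proofs of Section 5

The intervals $[u,v]$ in LOCATE are nonempty and nested. After $k$ is measured, either $u=v$ or $[u,v]\subseteq[\alpha_k,\omega_k]$. In both cases $k$ is never wide again, so a row measures each list entry at most once. In the analysis we may therefore draw all the values $y_k$ in advance.

### Proof of Lemma 5

Fix the table and all the values $y_k$, whether or not they are accurate. In round $\ell$, let $W$ be the set of wide entries of $K_\ell$, and put
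$$W^+=\{k\in W:\omega_k<v\},\qquad W^-=\{k\in W:\alpha_k>u\},\qquad\Phi=|W^+|+|W^-|.$$
All three sets can only shrink. If $[u,v]\subseteq[\alpha_k,\omega_k]$, then $k$ is not wide. Hence $|W|\le\Phi\le2c_\ell$.

Suppose that $k\in W^+$ is chosen. Afterwards either $u=v$, and $W$ is empty, or $v\le\omega_k$. In both cases every $k'\in W^+$ with $\omega_{k'}\ge\omega_k$ leaves $W^+$. Averaged over $k\in W^+$, at least $|W^+|/2$ entries leave. The same holds for $W^-$. The expected decrease of $\Phi$ in one step is therefore at least
$$\frac{|W^+|^2+|W^-|^2}{2|W|}\ge\frac{\Phi^2}{4|W|}\ge\frac\Phi4.$$

So the round lasts more than $t$ steps with probability at most $2c_\ell(3/4)^t$, and its expected length is $O(\ell+1)$. Each step uses $O((\ell+1)g_\ell^{-2})$ queries. The total is at most a constant times
$$\epsilon^{-2}\sum_{\ell\ge0}(\ell+1)^24^{-\ell}\lesssim\epsilon^{-2}.\qquad∎$$

### Proof of Lemma 6

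Sort row $i$ together with the anchors, breaking ties uniformly at random. Let $t^*$ be the number of anchors before $i$, and call the elements of $\{t^*,t^*+1\}\cap[m]$ its *neighbors*.

*The neighbors are close.* Comparable rows $a,b$ with entries in $[0,1]$ satisfy
$$\|a-b\|_p^p\le\|a-b\|_1=|\operatorname{mean}(a)-\operatorname{mean}(b)|.$$
The gaps between consecutive means of the $m+1$ sorted rows sum to at most $1$. These rows are exchangeable, so given the sorted list, the position of $i$ is uniform. Hence
$$\mathbb E\sum_{w\text{ a neighbor}}\|M_i-A_w\|_p^p\le\frac2{m+1}\le2\epsilon^p.\tag{7}$$

*Accurate rounds keep a neighbor.* Call round $\ell$ *accurate* if all the anchor measurements on $K_\ell$, and all the values $y_k$ with $k\in K_\ell$, have error at most $g_\ell$. A round is inaccurate with probability at most $2/c_\ell$.

Let $\lambda\in\{0,\dots,L\}$ be least such that all rounds $\ell$ with $\lambda\le\ell<L$ are accurate. If $\lambda>0$, then round $\lambda-1$ is inaccurate. Since $g_\ell^p/c_\ell\le\epsilon^p/(\ell+1)^2$,
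$$\mathbb E\,g_\lambda^p\le\epsilon^p+\sum_{\ell<L}\frac{2g_{\ell+1}^p}{c_\ell}\lesssim\epsilon^p.\tag{8}$$

In an accurate round, Lemma 11 with $q=\infty$ gives $|Y_k(t)-A_t(k)|\le g_\ell$ for all $t$ and all $k\in K_\ell$. Thus $Y_k(t)\le y_k+2g_\ell$ for $t\le t^*$, and $Y_k(t)\ge y_k-2g_\ell$ for $t>t^*$. In other words, $\omega_k\ge t^*$ and $\alpha_k\le t^*+1$.

The inequalities $u\le t^*+1$ and $v\ge t^*$ hold initially, and such updates preserve them. So some neighbor $w$ lies in the interval after every round $\ell\ge\lambda$. (If $\lambda=L$, take any neighbor.) The output $z=z(i)$ lies in these intervals too. No entry of $K_\ell$ is wide when round $\ell$ ends, so
$$|A_z(k)-A_w(k)|\le6g_\ell\qquad(k\in K_\ell,\ \lambda\le\ell<L).\tag{9}$$

*From sampled columns to all columns.* For a neighbor $w'$ and $t\in[m]$, consider the set of columns
$$S_{\ell,w',t}=\{k:|A_t(k)-A_{w'}(k)|>6g_\ell\}.$$
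Let $\theta_\ell$ be the largest density of any of these sets that $K_\ell$ misses.

Condition on the anchors and on $t^*$, which are independent of $K_\ell$. The sets form at most four nested families, one for each neighbor and each sign of $t-w'$. If $K_\ell$ misses a set of density greater than $x$ in a family, it misses the smallest such set. This has probability at most $(1-x)^{c_\ell}$. Integrating over $x$ gives $\mathbb E\theta_\ell\le4/c_\ell$.

Since $g_L\ge1$, every $a\in[0,1]$ satisfies
$$a^p\le(6g_\lambda)^p+\sum_{\ell=\lambda}^{L-1}(12g_\ell)^p\,1\{a>6g_\ell\}.$$
Apply this to $a=|A_z(k)-A_w(k)|$ and average over all columns. By (9),
$$\|A_z-A_w\|_p^p\le(6g_\lambda)^p+\sum_{\ell=0}^{L-1}(12g_\ell)^p\theta_\ell.$$
By (8) and the bound on $\mathbb E\theta_\ell$, the right side has expectation $O(\epsilon^p)$. Combining this with (7) proves the lemma. ∎

### Proof of Theorem 7

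Let $M'$ have $r$-th row $A_{z(\pi(r))}$. Its columns are nondecreasing. Each column of $M^\uparrow$ is the sorted version of the same column of $M_\pi$. Lemma 11 therefore gives $\|M^\uparrow-M'\|_p\le\|M_\pi-M'\|_p$, and so
$$\operatorname{err}(\pi)^p\le2^p\|M_\pi-M'\|_p^p=\frac{2^p}n\sum_i\|M_i-A_{z(i)}\|_p^p.$$
Lemma 6 bounds the expectation by $O(\epsilon^p)$.

By Lemma 5, the searches use $O(n/\epsilon^2)$ queries in expectation. The number of queries for the table is at most a constant times
$$m\sum_{\ell<L}c_\ell g_\ell^{-2}\ln(2mc_\ell^2)
\lesssim\epsilon^{-p-2}\log\frac1\epsilon\sum_{\ell<L}(\ell+1)^22^{(p-2)\ell}
\lesssim\epsilon^{-p-\max\{p,2\}}\log^4\frac1\epsilon.\qquad∎$$

### Proof of Theorem 8

Duplicating slices preserves permuted monotonicity, so we may again assume that $n$ is a power of two. If $n\epsilon<1$, estimating every entry separately uses $O(R(n,\epsilon))$ queries. Assume from now on that $n\epsilon\ge1$.

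For each axis $a$, view its slices as the rows of a matrix, and let $\pi_a$ be the output of ANCHOR-RANK. Let $F$ be $f$ reordered by $\pi_1,\dots,\pi_d$, and let $G$ be its monotone reordering.

Replace the rankings by the true ones, one axis at a time. Permuting the other axes does not change the norm, so step $a$ moves the array by exactly $\operatorname{err}(\pi_a)$. Hence
$$\|F-G\|_p\le\sum_a\operatorname{err}(\pi_a),\qquad\mathbb E\|F-G\|_p^p\lesssim\epsilon^p.$$

Run REFINE on $F$ with fresh queries and undo the reordering. Apply Theorem 3 conditionally on the rankings. Since $\mathbb E\Lambda\lesssim1$, this step uses $O(R(n,\epsilon))$ queries in expectation and gives $\mathbb E\|\hat f-f\|_p^p\lesssim\epsilon^p$. Rescaling $\epsilon$ and applying Markov's inequality, as in Corollary 4, proves the stated bound.

If $d\ge2$ and $p<1+d/2$, then $p+\max\{p,2\}<d+2$. The last term is then $O(\epsilon^{-(d+2)})$, which is $O(R(n,\epsilon))$. ∎

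## D Proofs of Section 6

### Proof of Theorem 9

*Construction.* Take integers $2\le s\le n$ and $1\le q\le s/2$, and a height $0<h\le1/(2q)$. Divide each axis into $s$ intervals, aligned with the grid and each of length at least $1/(2s)$. This gives blocks indexed by $b\in\{0,\dots,s-1\}^d$, each of volume at least $(2s)^{-d}$.

*Layer* $t$ consists of the blocks with $b_1+\dots+b_d=t$. For $s/2\le t\le s-1$, it has $\binom{t+d-1}{d-1}\gtrsim s^{d-1}$ blocks. Choose a *window* of $q$ consecutive layers $t_0,\dots,t_0+q-1$ in this range, and define
$$f_\xi=\begin{cases}1/4&\text{on layers below the window},\\
1/4+(i+\xi_b)h&\text{on block }b\text{ of layer }t_0+i,\quad 0\le i<q,\\
1/4+qh&\text{on layers above the window}.\end{cases}$$
If $b\le b'$ and $b\ne b'$, then $b$ lies in a lower layer than $b'$. So $f_\xi$ is monotone for every choice of the bits $\xi_b$.

By Lemma 12, there is a constant $c_*\in(0,1]$ such that whenever
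$$\epsilon<c_*h(q/s)^{1/p},\tag{10}$$
a successful algorithm makes $\Omega(qs^{d-1}/h^2)$ expected queries in the window.

There are at least $s/(4q)$ disjoint windows. The query points of a fixed design do not depend on the function, so such a design must meet this bound in every window. Under (10), therefore,
$$N\gtrsim\frac{qs^{d-1}}{h^2},\qquad N^{\rm fix}\gtrsim\frac{s^d}{h^2}.\tag{11}$$

For small enough $\epsilon_0$, we can choose $\eta\in[10\epsilon/c_*,\,20\epsilon/c_*]$ such that $1/\eta$ is an integer and is at least $2$.

*Many small steps.* Take $s=\min\{n,1/\eta\}$, $q=\lfloor s/2\rfloor\ge s/3$ and $h=\eta$. Then $h\le1/(2q)$ and (10) holds. This gives
$$N^{\rm fix}\ge N\gtrsim\min\{n,1/\epsilon\}^d\,\epsilon^{-2}.\tag{12}$$

*Fewer, sharper steps.* Suppose that $n\epsilon\ge1$. Take
$$s=\min\{n,\lfloor\eta^{-p}\rfloor\},\quad H=\eta(s\eta)^{1/(p-1)},\quad q=\max\Big\{1,\Big\lfloor\frac1{2H}\Big\rfloor\Big\},\quad h=\frac H2.$$
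Then $1/\eta\le s\le\eta^{-p}$, so $\eta\le H\le1$. It follows that $1/(4H)\le q\le1/H$, that $q\le s/2$, and that $h\le1/(2q)$. Since $H^{p-1}=s\eta^p$, we have $h(q/s)^{1/p}\ge\eta/8$, so (10) holds. Now (11) gives
$$N\gtrsim\frac{s^{d-1}}{H^3}=\eta^{-(d+2)}(s\eta)^{d-1-3/(p-1)},\qquad
N^{\rm fix}\gtrsim\frac{s^d}{H^2}=\eta^{-(d+2)}(s\eta)^{d-2/(p-1)}.$$
Here $\eta\asymp\epsilon$ and $s\eta\asymp\min\{n\epsilon,\epsilon^{1-p}\}$. Combining these bounds with (12) proves (a) and (c).

*Unknown orders.* Every monotone function is permuted monotone, so $N^{\rm perm}\ge N$. In addition, for every $\xi\in\{0,1\}^n$, the array
$$f_\xi(x)=1/4+21\epsilon\,\xi_{x_1}$$
is permuted monotone. For small $\epsilon_0$, Lemma 12 applies with $B=n$, $\nu=1/n$ and $h=21\epsilon$, and gives $N^{\rm perm}\gtrsim n/\epsilon^2$. This proves (b). ∎
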